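# A Hierarchy of Order Dependence for Consistent, Dual Weakly Monotone Learning from Informants

Claude

*Autonomous unpublished manuscript*

## Abstract

An informant tells a learner, one number at a time, which numbers belong to a target language. The learner is behaviorally correct if almost all of its hypotheses describe this language. It is consistent if its hypotheses agree with the data. It is dual weakly monotone if it only conjectures subsets of a hypothesis for as long as that hypothesis fits the data. Mohrin showed that dual weakly monotone, behaviorally correct learners can be made set-driven, and also that they can be made consistent. We show that the two cannot always be achieved together, and we determine how much the consistent learner has to depend on the order of its data.

Our measure is the number of different programs that a learner outputs on presentations of the same finite sample. For every $k\ge1$, consistent, dual weakly monotone learners with $k+1$ programs per sample are strictly more powerful than those with $k$. One class of recursive languages defeats every constant bound. In contrast, any computable, non-decreasing, unbounded function of the sample size suffices for the full power of dual weakly monotone, behaviorally correct learning. For classes that have an explanatory learner, the optimal bound is two. The separations also hold for combined weak monotonicity.

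# 1 Introduction

Gold's model of *learning in the limit* [Gol67] asks an algorithm to find a program for a recursively enumerable language from a growing supply of examples. We consider *informants* ($\mathbf{Inf}$), which supply both positive and negative examples. An *explanatory* learner ($\mathbf{Ex}$) has to settle on one correct program. A *behaviorally correct* learner ($\mathbf{Bc}$) may keep changing its program, provided that only finitely many of its programs are wrong.

The order of the examples might seem irrelevant here, because the learner can sort them. Indeed, under any *delayable* restriction, a full-information learner ($\mathbf G$) can be replaced by a *set-driven* one ($\mathbf{Sd}$), which sees only the set of examples [AKS18]. *Consistency* ($\mathbf{Cons}$) is not delayable. Nevertheless, Mohrin [Moh22] obtains set-driven, consistent $\mathbf{Bc}$-learners for every restriction in his map of monotonicity constraints.

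For *dual weak monotonicity* ($\mathbf{WMon}^d$), which lies outside that map, he proves
$$[\tau(\mathbf{Cons})\mathbf{InfGWMon}^d\mathbf{Bc}]=[\mathbf{InfGWMon}^d\mathbf{Bc}],$$
where $\tau(\mathbf{Cons})$ demands consistency on all informants [Moh22, Theorem 6.11]. His construction starts from a set-driven learner and returns one that inspects the order of its input. We determine how far this use of order can be reduced.

## 1.1 Contributions

A learner has *order width at most $f$* if, for every finite sample $D$, it outputs at most $f(|D|)$ different programs on the sequences with content $D$. Width one amounts to set-drivenness. A learner that keeps the sample and $b$ further bits has width at most $2^b$.

Let $\mathcal O_f$ consist of the classes that have a globally consistent, dual weakly monotone $\mathbf{Bc}$-learner of width at most $f$. For every computable, non-decreasing, unbounded $f\ge1$, we prove
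$$\mathcal O_1\subsetneq\mathcal O_2\subsetneq\mathcal O_3\subsetneq\dots\subsetneq\bigcup_{k\ge1}\mathcal O_k\subsetneq\mathcal O_f=[\mathbf{InfGWMon}^d\mathbf{Bc}].$$

- **The lower bound.** For every $k\ge1$, we construct a class $\mathcal L_k$ of recursive languages. Every consistent, dual weakly monotone $\mathbf{Bc}$-learner for it distinguishes some $k+1$ orderings of one sample *forever*, along a common continuation (see Theorem 4.2). The learner may be partial and only has to obey the restrictions on $\mathcal L_k$.
- **The matching learner.** Width $k+1$ suffices for $\mathcal L_k$, even with strong monotonicity and combined weak monotonicity in addition (see Theorem 4.4).
- **The threshold.** A non-decreasing bound $f\ge1$ gives the full power of dual weakly monotone $\mathbf{Bc}$-learning exactly if it lies above some computable, non-decreasing, unbounded function (see Theorem 5.2).
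- **Explanatory classes.** Every class in $[\mathbf{InfGEx}]$ belongs to $\mathcal O_2$, but not every such class belongs to $\mathcal O_1$ (see Theorem 5.3).

Consequently, exactly seven of the nine monotonicity restrictions in [Moh22] admit the set-driven, consistent normal form (see Corollary 5.5).

## 1.2 Related work

The closest work is [Moh22]. Our general upper bounds refine the poisoning construction of its Theorem 6.11. Its Conjecture 7.2 proposes that combined weakly monotone learners can be made consistent. Our lower bound rules out the strengthening of this conjecture to set-driven learners, and to learners of any constant width.

Order dependence is known in learning from *text*, where only positive examples are given. Lange and Zeugmann [LZ96] found it for monotone learning of indexed families. Doskoč and Kötzing [DK21a] showed that monotone $\mathbf{Bc}$-learners lose power when they see only the content and length of their input. On the other hand, semantically conservative $\mathbf{Bc}$-learners from text can be made set-driven [DK21b]. Semantic conservativeness is another name for combined weak monotonicity.

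For informants, Aschenbach, Kötzing and Seidel [AKS18] showed that consistent $\mathbf{Ex}$-learning is easier when the examples arrive in increasing order. Jain and Stephan [JS09] obtained a similar distinction for consistent partial identification of functions. These results vary the presentations on which a learner must succeed. We always require success on all informants and limit the dependence on their order. We know of no earlier lower bound of this kind for $\mathbf{Bc}$-learning from informants.

One of the two moves in our construction is the usual diagonalization against $\mathbf{Bc}$-learners, which waits for a prediction and then contradicts it (see [CS83]). We organize the moves by priorities, as is customary in computability theory [Rog87].

# 2 Preliminaries

We follow the notation of [Moh22]. We fix an acceptable numbering $\varphi$ of the partial computable functions and call $e$ a *label* for $W_e=\operatorname{dom}(\varphi_e)$. The finite set $W_e^t$ consists of the $x\le t$ on which program $e$ halts within $t$ steps. Labels for uniformly enumerable sets are obtained by the s-m-n theorem.

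## 2.1 Informants

For a set or sequence $D$ of pairs in $\mathbb N\times\{0,1\}$, let $\operatorname{pos}(D)$ and $\operatorname{neg}(D)$ be the sets of numbers marked $1$ and $0$. Their union is $\operatorname{outline}(D)$. A *sample* is a finite set of pairs in which no number has both marks. A language $A$ is *consistent* with $D$ if $\operatorname{pos}(D)\subseteq A$ and $\operatorname{neg}(D)\cap A=\emptyset$.

An *informant* for $L$ is an infinite sequence $I$ with $\operatorname{pos}(I)=L$ and $\operatorname{neg}(I)=\mathbb N\setminus L$. Its first $n$ entries form $I[n]$. The *canonical* informant $\hat I_L$ lists each number once, in increasing order.

The *content* of a sequence is its set of entries. All finite sequences below have a sample as their content. We write $\sqsubseteq$ for the prefix relation, $\varepsilon$ for the empty sequence, $|\sigma|$ for the length of $\sigma$ and $\|\sigma\|$ for the size of its content.

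A *word* is a finite prefix of a canonical informant, which we also read as a binary string. By $c(\sigma)$ we denote the longest word all of whose entries occur in $\sigma$. We define $c(D)$ for samples in the same way.

## 2.2 Learning restrictions

A $\mathbf G$-learner is a partial computable function $g$ from finite sequences to labels. An $\mathbf{Sd}$-learner receives only the content of the sequence, and we also write $g(\sigma)$ for its output. A learner must be defined along every informant on which it is required to satisfy a restriction.

Let $I$ be an informant for $L$ and let $A_n=W_{g(I[n])}$. We use the following restrictions, where $m\le n$ are arbitrary.

| Restriction | Requirement |
|---|---|
| $\mathbf{Bc}$ | $A_n=L$ for almost all $n$ |
| $\mathbf{Ex}$ | $\mathbf{Bc}$ holds and $g(I[n])$ is eventually constant |
| $\mathbf{Cons}$ | $A_n$ is consistent with $I[n]$ |
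| $\mathbf{Conv}$ | if $A_m$ is consistent with $I[n]$, then $g(I[m])=g(I[n])$ |
| $\mathbf{SMon}$ | $A_m\subseteq A_n$ |
| $\mathbf{SMon}^d$ | $A_m\supseteq A_n$ |
| $\mathbf{Mon}$ | $A_m\cap L\subseteq A_n\cap L$ |
| $\mathbf{Mon}^d$ | $A_m\setminus L\supseteq A_n\setminus L$ |
| $\mathbf{WMon}$ | if $A_m$ is consistent with $I[n]$, then $A_m\subseteq A_n$ |
| $\mathbf{WMon}^d$ | if $A_m$ is consistent with $I[n]$, then $A_m\supseteq A_n$ |

The *combined* restrictions $\mathbf{SMon}^{\&}$, $\mathbf{Mon}^{\&}$ and $\mathbf{WMon}^{\&}$ are the conjunctions of a restriction and its dual [LZK96]. This gives nine monotonicity restrictions.

For $\beta\in\{\mathbf G,\mathbf{Sd}\}$, a class $\mathcal L$ is in $[\mathbf{Inf}\beta\delta]$ if some $\beta$-learner satisfies $\delta$ on all informants for members of $\mathcal L$. Juxtaposition of restrictions means conjunction. The prefix $\tau(\mathbf{Cons})$ adds *global* consistency, that is, consistency on all informants.

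We use three known results. All restrictions above except $\mathbf{Cons}$ are delayable, and so are their conjunctions.

**Theorem 2.1 ([AKS18]; [Moh22, Theorem 3.2]).** For delayable $\delta$, every class in $[\mathbf{InfG}\delta]$ is learned under $\delta$ by a total $\mathbf{Sd}$-learner.

**Theorem 2.2 ([AKS18]).** We have $[\mathbf{InfGConvEx}]=[\mathbf{InfGEx}]$.

**Theorem 2.3 ([Moh22, Theorem 6.9 and Corollary 6.10]).** If $\delta$ is one of the six variants of $\mathbf{Mon}$ and $\mathbf{SMon}$, then $[\tau(\mathbf{Cons})\mathbf{InfSd}\delta\mathbf{Bc}]=[\mathbf{InfG}\delta\mathbf{Bc}]$.

## 2.3 Order width

**Definition 2.4.** Let $f\colon\mathbb N\to\mathbb N\setminus\{0\}$. A $\mathbf G$-learner $g$ has *order width at most $f$* if, for every sample $D$,
$$\bigl|\{g(\sigma)\mid \operatorname{content}(\sigma)=D\text{ and }g(\sigma)\text{ is defined}\}\bigr|\le f(|D|).$$
We write $\mathbf G_f$ in place of $\mathbf G$ to admit only such learners, and $\mathbf G_k$ if $f$ is the constant $k$. We call $f$ a *growth function* if it is computable, non-decreasing and unbounded.

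Applying a $\mathbf G_1$-learner to the sorted listing of a sample shows that $\mathbf G_1$ and $\mathbf{Sd}$ have the same learning power. As in the introduction, we abbreviate
$$\mathcal O_f=[\tau(\mathbf{Cons})\mathbf{InfG}_f\mathbf{WMon}^d\mathbf{Bc}].$$

# 3 General observations

This section contains the upper bounds. We first isolate what the poisoning argument of [Moh22, Theorem 6.11] needs. We then meet these needs with little information about the order (see Theorems 3.2 and 3.3).

## 3.1 Poisoning with few labels

**Lemma 3.1.** Let $h$ be a total $\mathbf{InfSdWMon}^d\mathbf{Bc}$-learner for $\mathcal L$. Let $Z$ be a set of finite sequences with the following properties.

1. If $\sigma\in Z$, $\sigma\sqsubseteq\eta$ and $\operatorname{pos}(\sigma)=\operatorname{pos}(\eta)$, then $\eta\in Z$.
2. If $\operatorname{pos}(\sigma)\not\subseteq W_{h(\sigma)}$, then $\sigma\in Z$.
3. Every informant for an infinite member of $\mathcal L$ has only finitely many prefixes in $Z$.

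Suppose that $g$ is a total learner with
$$W_{g(\sigma)}=\begin{cases}
\operatorname{pos}(\sigma),&\text{if }\sigma\in Z,\\
W_{h(\sigma)},&\text{else if }W_{h(\sigma)}\cap\operatorname{neg}(\sigma)=\emptyset,\\
\mathbb N\setminus\operatorname{neg}(\sigma),&\text{otherwise.}
\end{cases}\tag{1}$$
Then $g$ is globally consistent and $\mathbf{InfGWMon}^d\mathbf{Bc}$-learns $\mathcal L$.

*Proof.* Global consistency follows from property 2. Let $I$ be an informant for $L\in\mathcal L$. On almost all prefixes $\sigma$ of $I$, we have $W_{h(\sigma)}=L$, so $g$ conjectures $\operatorname{pos}(\sigma)$ or $L$. For finite $L$, these eventually coincide. For infinite $L$, property 3 eventually excludes the first line of (1). Thus $\mathbf{Bc}$ holds.

Now let $\sigma\sqsubseteq\eta\sqsubseteq I$ and suppose that $W_{g(\sigma)}$ is consistent with $\eta$.

**Case 1: The first line applies to $\sigma$.** Then $\operatorname{pos}(\eta)=\operatorname{pos}(\sigma)$. By property 1, the two conjectures are equal.

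**Case 2: The second line applies to $\sigma$.** Since $h$ is dual weakly monotone, $W_{h(\eta)}\subseteq W_{h(\sigma)}$. The latter set avoids $\operatorname{neg}(\eta)$, so the third line does not apply to $\eta$. Both other lines give subsets of $W_{g(\sigma)}$.

**Case 3: The third line applies to $\sigma$.** Consistency gives $W_{g(\eta)}\subseteq\mathbb N\setminus\operatorname{neg}(\eta)\subseteq W_{g(\sigma)}$. ∎

Below, $\sigma^+$ is the shortest prefix of $\sigma$ with the same positive information as $\sigma$.

**Theorem 3.2.** For every growth function $f$, we have $\mathcal O_f=[\mathbf{InfGWMon}^d\mathbf{Bc}]$.

*Proof.* Only the inclusion from right to left needs proof. By Theorem 2.1, let $h_0$ be a total $\mathbf{InfSdWMon}^d\mathbf{Bc}$-learner for the given class. Put
$$\ell(\sigma)=\min\{|c(\sigma)|,\,f(\|\sigma\|)-1\},\qquad h(\sigma)=h_0\bigl(c(\sigma)[\ell(\sigma)]\bigr).$$
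The learner $h$ is total and set-driven. Along an informant for $L$, the words passed to $h_0$ form a non-decreasing, unbounded chain of prefixes of $\hat I_L$. Each consists of data already seen. Hence $h$ inherits $\mathbf{Bc}$ and $\mathbf{WMon}^d$.

Let $\sigma\in Z$ if and only if
$$\operatorname{pos}(\sigma)\not\subseteq W_{h_0(c(\sigma)[i])}\quad\text{for some }i\text{ with }\ell(\sigma^+)\le i\le\ell(\sigma).$$
Without new positive data, the range of $i$ can only grow, which gives property 1. The choice $i=\ell(\sigma)$ gives property 2. On an informant for an infinite language, $\ell(\sigma^+)$ tends to infinity, which gives property 3.

The set in (1) is enumerated as follows. List $\operatorname{pos}(\sigma)$ and wait until all the finitely many sets $W_{h_0(c(\sigma)[i])}$ in question contain it. Then list $W_{h(\sigma)}\setminus\operatorname{neg}(\sigma)$. If a member of $\operatorname{neg}(\sigma)$ appears in $W_{h(\sigma)}$, also list all of $\mathbb N\setminus\operatorname{neg}(\sigma)$.

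This program depends only on the content of $\sigma$ and on the number $\ell(\sigma^+)<f(\|\sigma\|)$. The resulting learner has width at most $f$, and Lemma 3.1 applies. ∎

**Theorem 3.3.** We have $[\mathbf{InfGEx}]\subseteq\mathcal O_2$.

*Proof.* By Theorems 2.1 and 2.2, the given class has a total $\mathbf{InfSdConvEx}$-learner $h$. In particular, $h$ is dual weakly monotone. Call $\sigma$ *unsettled* if $h$ is not constant on the sequences $\eta$ with $\sigma^+\sqsubseteq\eta\sqsubseteq\sigma$. Let $Z$ contain the unsettled sequences and those with $\operatorname{pos}(\sigma)\not\subseteq W_{h(\sigma)}$.

Property 2 is immediate. For property 1, let $\eta$ extend $\sigma\in Z$ without new positive data. If $\eta$ is unsettled, then $\eta\in Z$. Otherwise $\sigma$ is not unsettled either and $h(\eta)=h(\sigma)$, so $W_{h(\eta)}$ misses a positive datum. For property 3, note that no prefix is in $Z$ once a new positive datum has arrived after the convergence of $h$.

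It is decidable whether $\sigma$ is unsettled. Given this bit and the content of $\sigma$, we can enumerate the set in (1) as before. Thus Lemma 3.1 yields a learner of width at most two. ∎

Both constructions conjecture at most two different *languages* per sample. The hierarchy above width two therefore concerns the programs, and hence the information that a learner must have at hand to produce them.

## 3.2 Set-driven learners

Order is not needed if the learner may contradict a single datum. The lower bound in the next section thus requires exact consistency.

**Theorem 3.4.** Every class in $[\mathbf{InfGWMon}^d\mathbf{Bc}]$ has a total $\mathbf{InfSdWMon}^d\mathbf{Bc}$-learner that misclassifies at most one member of each sample.

*Proof.* Take $h$ from Theorem 2.1 and let
$$W_{g(D)}=\begin{cases}
\operatorname{pos}(D)\setminus\{\max\operatorname{pos}(D)\},&\text{if }\operatorname{pos}(D)\not\subseteq W_{h(D)},\\
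W_{h(D)},&\text{else if }W_{h(D)}\cap\operatorname{neg}(D)=\emptyset,\\
\mathbb N\setminus\operatorname{neg}(D),&\text{otherwise.}
\end{cases}$$
This set is enumerated as above, withholding the largest positive datum until $W_{h(D)}$ contains $\operatorname{pos}(D)$. Correct conjectures of $h$ are preserved. A conjecture from the first line is inconsistent with $D$, so $\mathbf{WMon}^d$ imposes nothing on its successors. The other lines are handled as in Cases 2 and 3 of Lemma 3.1. ∎

Order is not needed for classic weak monotonicity either. This is stated in the caption of the map in [Moh22], but the learner in Theorem 5.1 of that work uses full information. For completeness, we give a set-driven version of it.

**Theorem 3.5.** We have $[\tau(\mathbf{Cons})\mathbf{InfSdWMonBc}]=[\mathbf{InfGBc}]$.

*Proof.* Given a total $\mathbf{Bc}$-learner $h$, let
$$W_{g(D)}=\operatorname{pos}(D)\cup\bigcup\{W^t_{h(u)}\mid u\sqsubseteq c(D),\ t\in\mathbb N,\ W^t_{h(u)}\cap\operatorname{neg}(D)=\emptyset\}.$$
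This is consistent with $D$. If it is consistent with a sample $E\supseteq D$, then every set in the union for $D$ also occurs in the union for $E$. Hence $g$ is weakly monotone.

For a target $L$, only finitely many words $u\sqsubseteq\hat I_L$ have $W_{h(u)}\not\subseteq L$. For each of them, take the least $t$ with $W^t_{h(u)}\not\subseteq L$ and some $x_u\in W^t_{h(u)}\setminus L$. Once all $x_u$ are in $\operatorname{neg}(D)$, we have $W_{g(D)}\subseteq L$. Equality holds as soon as $h$ is also correct on some prefix of $c(D)$. ∎

# 4 Separation of widths

In this section, we build a language $L_{k,e}$ for every $k\ge1$ and every learner $g=\varphi_e$. The separating classes are
$$\mathcal L_k=\{L_{k,e}\mid e\in\mathbb N\},\qquad \mathcal L_*=\bigcup_{k\ge1}\mathcal L_k.$$
We prove the lower bound in Theorem 4.2 and give the matching learner in Theorem 4.4.

Intuitively, we maintain $k+1$ nested attempts to defeat $g$, called *levels*. Each level except the last waits for $g$ to predict an unseen element on some positive continuation, and then contradicts the prediction. A level that waits forever has forced $g$ to conjecture exactly the positive data on these continuations. By dual weak monotonicity, negative data cannot enlarge such a conjecture. If $g$ outputs the same label on an ordering that belongs to a later level, this later level inherits the finite conjecture and can use it as an error of $g$.

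## 4.1 The construction

Fix $k\ge1$ and $g=\varphi_e$. Using a computable bijective coding of triples, let
$$C=C_{k,e}=\{\langle k,e,x\rangle\mid x\in\mathbb N\}.$$
We will have $L_{k,e}\subseteq C$, so any positive datum reveals $k$ and $e$.

Call a sequence *closed* if it is a permutation of a word. For closed $\sigma$, let $\sigma0^m$ be its extension by the next $m$ numbers, all marked $0$. We need two operations, both of which produce closed sequences.

- For closed $\sigma$, let $\operatorname{gap}(\sigma)=\sigma0^m$, where $m$ is least such that two elements of $C$ are appended.
- For a repetition-free sequence $\eta$ and $x\notin\operatorname{pos}(\eta)$, let $N$ be the second element of $C$ that exceeds $x$ and all of $\operatorname{outline}(\eta)$. To obtain $\operatorname{fill}(\eta,x)$, append in increasing order all $y\le N$ outside $\operatorname{outline}(\eta)$. Mark such a $y$ with $1$ exactly if $y\in C\setminus\{x\}$.

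At stage $s$, we have closed sequences $\sigma_0^s,\dots,\sigma_k^s$ with positive data in $C$. Their words $u_j^s=c(\sigma_j^s)$ satisfy
$$\operatorname{gap}(u_j^s)\sqsubseteq u_{j+1}^s\qquad(j<k).\tag{2}$$
We start with $\sigma_0^0=\varepsilon$ and $\sigma_{j+1}^0=\operatorname{gap}(\sigma_j^0)$.

Let $\rho_j^s$ be the following permutation of $u_k^s$. It begins with $\sigma_j^s$, continues with the remaining positive data and ends with the remaining negative data. Both groups are listed in increasing order.

Level $j\le k$ *requires attention* at stage $s$ if one of the following holds.

**(A)** We have $j<k$, and there is a repetition-free, possibly empty sequence $\pi$ of pairs $(y,1)$ with $y\in C$ and $|\sigma_j^s|\le y\le s$ such that $g(\sigma_j^s\pi)$ halts within $s$ steps and there is
$$x\in W^s_{g(\sigma_j^s\pi)}\setminus\operatorname{pos}(\sigma_j^s\pi).$$

**(B)** There are $i<j$ and $m\le s$ such that $g(\rho_i^s0^m)$ and $g(\rho_j^s0^m)$ halt within $s$ steps with the same output.

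Both conditions are decidable. If no level requires attention, nothing changes. Otherwise, the least such level $j$ *acts*, using the first witnesses in a fixed search order.

- If (A) holds, it *jumps*. We put $\eta=\sigma_j^s\pi$ and take $x$ from (A).
- Otherwise, it *merges*. We put $\eta=\rho_j^s0^m$ and take for $x$ the least number outside $C$.

In either case, we set $\sigma_j^{s+1}=\operatorname{fill}(\eta,x)$. The levels below $j$ are unchanged. The levels above $j$ are reset by $\sigma_{i+1}^{s+1}=\operatorname{gap}(\sigma_i^{s+1})$ for $j\le i<k$. This preserves (2), and the construction is computable uniformly in $k$ and $e$.

A word $u$ is *left of* a word $v$ if neither is a prefix of the other and $u$ has $0$ at their first difference. This relation is transitive and is preserved by extending either word. A word is *current at stage $s$* if it is a prefix of $u_k^s$.

**Lemma 4.1.** Suppose that level $j$ acts at stage $s$.

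1. We have $\sigma_j^s\sqsubseteq\eta\sqsubseteq\sigma_j^{s+1}$, and $\sigma_j^{s+1}$ contains a positive datum that is not in $\eta$.
2. If it merges, then $u_k^s$ is a proper prefix of $u_j^{s+1}$.
3. If it jumps, then $\operatorname{gap}(u_j^s)$ is left of $u_j^{s+1}$. Hence $u_k^s$ is left of $u_k^{s+1}$.

In particular, $u_j^{s+1}$ is not current at stage $s$.

*Proof.* The first two statements follow from the definition of $\operatorname{fill}$. For the third, consider the first two elements of $C$ that are at least $|u_j^s|$. Both occur in $u_j^{s+1}$. One of them differs from $x$ and is marked $1$, either by $\pi$ or by $\operatorname{fill}$. The word $\operatorname{gap}(u_j^s)$ covers both and has only zeros after $u_j^s$. The remaining claims follow from (2). ∎

Let $r$ be the least level that acts infinitely often, or $r=k$ if there is none. Choose $s_0$ such that no level below $r$ acts at any stage $s\ge s_0$. For $j<r$, let $v_j=u_j^{s_0}$, the final word of level $j$. The words $u_r^s$ with $s\ge s_0$ form a chain, whose finite or infinite union we call $v_r$. We define
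$$L=L_{k,e}=\operatorname{pos}(v_r).$$
Then $v_r\sqsubseteq\hat I_L$, and $\operatorname{gap}(v_j)\sqsubseteq v_{j+1}$ for all $j<r$.

If there are only finitely many actions, $L$ is finite. Otherwise $L$ is infinite, and $\bigcup_{s\ge s_0}\sigma_r^s$ is a computable informant for it. In both cases, $L$ is recursive.

## 4.2 The lower bound

**Theorem 4.2.** Let $k\ge1$ and let $g$ be an $\mathbf{InfGConsWMon}^d\mathbf{Bc}$-learner for $\mathcal L_k$. Then there are $L\in\mathcal L_k$, a number $n_0$ and informants $I_0,\dots,I_k$ for $L$ such that

1. each $I_j$ arises from $\hat I_L$ by permuting its first $n_0$ entries, and
2. for every $n\ge n_0$, the labels $g(I_0[n]),\dots,g(I_k[n])$ are pairwise different.

*Proof.* Let $g=\varphi_e$ and consider the construction of $L=L_{k,e}$.

**Case 1: There are infinitely many actions.** Then $L$ is infinite and $I=\bigcup_{s\ge s_0}\sigma_r^s$ is an informant for it. We show that $g$ errs infinitely often on $I$, so this case cannot occur.

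For $i<r$, write $\sigma_i$ for the final sequence of level $i$. Let $\pi$ be any repetition-free sequence of positive data from $C\setminus\operatorname{outline}(\sigma_i)$ such that $g(\sigma_i\pi)$ is defined. Then
$$W_{g(\sigma_i\pi)}\subseteq\operatorname{pos}(\sigma_i\pi).\tag{3}$$
Otherwise, (A) would hold for level $i$ at all large stages, and some level below $r$ would act again.

Consider an action of level $r$ at a stage $s\ge s_0$. Its sequence $\eta$ is a prefix of $I$. We claim that $W_{g(\eta)}\ne L$.

For a jump, we have $x\in W_{g(\eta)}$. The sequence $\operatorname{fill}(\eta,x)\sqsubseteq I$ marks $x$ with $0$, so $x\notin L$.

For a merge, there are $i<r$ and $m$ with $g(\eta)=g(\rho_i^s0^m)$. The sequence $\rho_i^s0^m$ has the same content as $\eta$, so it begins some informant for $L$. It has the form $\sigma_i\pi\nu$, where $\pi$ is as in (3) and $\nu$ contains only negative data. By (3) and consistency,
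$$W_{g(\sigma_i\pi)}=\operatorname{pos}(\sigma_i\pi).$$
This set is consistent with $\sigma_i\pi\nu$. Dual weak monotonicity now gives
$$W_{g(\eta)}=W_{g(\sigma_i\pi\nu)}\subseteq\operatorname{pos}(\sigma_i\pi).$$
Thus $W_{g(\eta)}$ is finite and differs from $L$.

By Lemma 4.1, successive actions of level $r$ after $s_0$ use strictly longer prefixes $\eta$. This contradicts $\mathbf{Bc}$.

**Case 2: There are finitely many actions.** Let $u_k$ and $\rho_0,\dots,\rho_k$ be the final values, so that $L=\operatorname{pos}(u_k)$. Put $n_0=|u_k|$ and $I_j=\bigcup_m\rho_j0^m$. These informants satisfy statement 1, and $g$ is defined on all their prefixes.

Suppose that $g(\rho_i0^m)=g(\rho_j0^m)$ for some $i<j$ and some $m$. Then (B) holds for level $j$ at all large stages, which causes another action. Hence statement 2 holds. ∎

The witness in Case 2 is finite, but finite languages are not needed to defeat *total* learners of width at most $k$. Such a learner gives the same label to two of the $k+1$ sequences $\rho_j^s$, so the actions never stop. By Case 1, it then violates $\mathbf{Cons}$, $\mathbf{WMon}^d$ or $\mathbf{Bc}$ on an infinite member of $\mathcal L_k$.

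## 4.3 Learning the separating classes

We keep the notation of Section 4.1. A learner for $L_{k,e}$ can simulate the construction, but it does not know $r$. It will follow the level indicated by the gaps in its data.

Call a word *true* if it is a prefix of $v_r$. For any word $u$, put
$$\lambda_s(u)=|\{j<k\mid\operatorname{gap}(u_j^s)\sqsubseteq u\}|,\qquad
\lambda(u)=|\{j<r\mid\operatorname{gap}(v_j)\sqsubseteq u\}|.$$
By (2), the indices counted in either expression form an initial segment of $\mathbb N$. Further, let
$$u^{[s]}=u^s_{\lambda_s(u)},\qquad V(u)=\bigcup\{\operatorname{pos}(u^{[s]})\mid u\text{ is current at stage }s\}.$$
The set $V(u)$ is enumerable uniformly in $k$, $e$ and $u$.

**Lemma 4.3.**

1. Every true word is current at almost all stages.
2. If $u\sqsubseteq\hat I_L$ is current at some stage, then $u$ is true and stays current.
3. For true $u$, we have $V(u)=\operatorname{pos}(v_{\lambda(u)})$.
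4. If $u$ is true and current at stage $s$, then $V(u^{[s]})=V(u)$.

*Proof.* Statement 1 holds because $u_r^s\sqsubseteq u_k^s$.

For statement 2, suppose that $u$ is current at stage $t$ but not at stage $t+1$. By Lemma 4.1, a jump occurs and $u$ is left of $u_k^{t+1}$. From then on, the word of level $k$ only grows or moves right, so $u$ remains left of it. If $v_r$ is infinite, then $u$ is true, and this contradicts statement 1. If $v_r$ is finite, then it is the final word of level $k$. Both $u$ and $v_r$ are prefixes of $\hat I_L$, again a contradiction. So $u$ stays current. In the finite case, this also shows $u\sqsubseteq v_r$.

For statement 3, let $u$ be true and current at stage $s$, and put $j=\lambda_s(u)$. We first show that $u^{[s]}\sqsubseteq u^{[s+1]}$.

- If no level below $j$ acts, then $\lambda_{s+1}(u)\ge j$ and $u_j^s\sqsubseteq u_j^{s+1}$.
- If a level $i<j$ merges, then $\lambda_{s+1}(u)\ge i$ and $u_j^s\sqsubseteq u_k^s\sqsubseteq u_i^{s+1}$.
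- No level $i<j$ jumps. Otherwise, the prefix $\operatorname{gap}(u_i^s)$ of $u$ would cease to be current, contrary to statement 2.

For large $s$, the levels below $r$ have their final words and $u\sqsubseteq u_r^s$. Hence $\lambda_s(u)=\lambda(u)$ for large $s$. Over the stages at which $u$ is current, the words $u^{[s]}$ therefore form a chain with union $v_{\lambda(u)}$. This proves statement 3.

For statement 4, put $w=u^{[s]}$. We have just seen that $w\sqsubseteq v_{\lambda(u)}$, so $w$ is true and $\lambda(w)\le\lambda(u)$.

For the reverse inequality, let $j<\lambda(u)$. We claim that no level up to $j$ acts at a stage $t\ge s$. Otherwise, as $j<r$, there is a last such stage $t$. Let $i\le j$ be the level acting then. We have $u_i^{t+1}=v_i\sqsubseteq u$, so $u_i^{t+1}$ is current at stage $t$ by statement 2. This contradicts Lemma 4.1.

It follows that $u_j^s=v_j$ and $\lambda_s(u)>j$. Thus $\operatorname{gap}(v_j)\sqsubseteq u_{j+1}^s\sqsubseteq w$. We conclude that $\lambda(w)=\lambda(u)$, and statement 3 finishes the proof. ∎

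The last statement is what bounds the width. It lets the learner replace any of its earlier words by one of the $k+1$ words of the present stage.

**Theorem 4.4.** For all $k\ge1$ and all growth functions $f$, we have
$$\mathcal L_k\in[\tau(\mathbf{Cons})\mathbf{InfG}_{k+1}\mathbf{SMonWMon}^{\&}\mathbf{Bc}],$$
$$\mathcal L_*\in[\tau(\mathbf{Cons})\mathbf{InfG}_{f}\mathbf{SMonWMon}^{\&}\mathbf{Bc}].$$

*Proof.* We first define a learner $h$ for $\mathcal L_k$. If $\operatorname{pos}(\sigma)$ is empty or is not contained in any $C_{k,e}$, it outputs a label for $\operatorname{pos}(\sigma)$ that depends only on this set.

Otherwise, it reads off $e$ and uses the construction for $(k,e)$. Let $\sigma^-$ be the longest prefix of $\sigma$ with $\operatorname{pos}(\sigma^-)\ne\operatorname{pos}(\sigma)$. Let $a(\sigma)$ be the longest prefix of $c(\sigma^-)$ that is current at stage $\|\sigma^-\|$. With $s=\|\sigma\|$ and $j=\lambda_s(a(\sigma))$, we set
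$$W_{h(\sigma)}=\bigl(V(u_j^s)\cup\operatorname{pos}(\sigma)\bigr)\setminus\operatorname{neg}(\sigma).$$
The label is computed from the content of $\sigma$ and from $j\in\{0,\dots,k\}$. Thus $h$ is total, globally consistent and of width at most $k+1$.

Let $I$ be an informant for $L=L_{k,e}$, and let $\sigma\sqsubseteq I$ contain a positive datum. By Lemma 4.3, the word $a(\sigma)$ is true and still current at stage $\|\sigma\|$, and
$$W_{h(\sigma)}=\operatorname{pos}(\sigma)\cup\operatorname{pos}(v_{\lambda(a(\sigma))})\subseteq L.\tag{4}$$
Since these words stay current, $a(\sigma)$ can only be extended as $\sigma$ grows. Hence $h$ is strongly monotone.

If $L$ is finite, $h$ is correct once all positive data have appeared. If $L$ is infinite, then $|\sigma^-|$ tends to infinity, and every true word is eventually a prefix of $a(\sigma)$. So $\lambda(a(\sigma))=r$ from some point on, and (4) equals $L$.

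To show $\mathbf{WMon}^{\&}$, let $\sigma\sqsubseteq\eta\sqsubseteq I$ and suppose that $W_{h(\sigma)}$ is consistent with $\eta$.

**Case 1: $\operatorname{pos}(\sigma)=\operatorname{pos}(\eta)$.** Either both conjectures are empty, or $\sigma^-=\eta^-$ and they are equal by (4).

**Case 2: $\operatorname{pos}(\sigma)\ne\operatorname{pos}(\eta)$.** Then $W_{h(\sigma)}\neq\emptyset$, so $\sigma$ contains a positive datum. We also have $\sigma\sqsubseteq\eta^-$. The entry after $\eta^-$ is a pair $(y,1)$ with $y\notin\operatorname{outline}(\eta^-)$.

Put $i=\lambda(a(\sigma))$. As $y\in W_{h(\sigma)}\setminus\operatorname{pos}(\sigma)$, equation (4) gives $y\in\operatorname{pos}(v_i)$. Therefore,
$$|a(\eta)|\le|c(\eta^-)|\le y<|v_i|.$$
This implies $\lambda(a(\eta))\le i$, and equality holds because $a(\sigma)\sqsubseteq a(\eta)$. Since $\operatorname{pos}(\eta)\subseteq W_{h(\sigma)}$, equation (4) yields $W_{h(\eta)}=W_{h(\sigma)}$.

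For $\mathcal L_*$, the learner reads off both $k$ and $e$, with the same default as before. Let $a'(\sigma)$ be the longest prefix of $a(\sigma)$ of length less than $f(\|\sigma^-\|)$. The learner conjectures
$$\bigl(V(a'(\sigma))\cup\operatorname{pos}(\sigma)\bigr)\setminus\operatorname{neg}(\sigma).$$
As $a'(\sigma)\sqsubseteq c(\sigma)$, a label can be computed from the content and from $|a'(\sigma)|<f(\|\sigma\|)$. The width is thus at most $f$.

Along $I$, the word $a'(\sigma)$ is a true prefix of $c(\sigma^-)$ that depends only on $\sigma^-$. It can only be extended, and its length is unbounded if $L$ is infinite. Equation (4) holds with $a'$ in place of $a$ by Lemma 4.3. These are the only properties used above, so the same verification applies. ∎

# 5 Completing the picture

We now combine the bounds. We obtain the hierarchy, the exact threshold for full learning power, and the position of explanatory learning.

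**Theorem 5.1.** Let $\delta\in\{\mathbf{WMon}^d,\mathbf{WMon}^{\&}\}$. For all $k\ge1$ and all growth functions $f$, we have
$$[\tau(\mathbf{Cons})\mathbf{InfG}_k\delta\mathbf{Bc}]\subsetneq[\tau(\mathbf{Cons})\mathbf{InfG}_{k+1}\delta\mathbf{Bc}],$$
$$\bigcup_{k\ge1}[\tau(\mathbf{Cons})\mathbf{InfG}_k\delta\mathbf{Bc}]\not\supseteq[\tau(\mathbf{Cons})\mathbf{InfG}_f\delta\mathbf{Bc}].$$
Both statements remain true if consistency is required only on informants for target languages. Moreover, $\bigcup_k\mathcal O_k\subsetneq\mathcal O_f$.

*Proof.* The sequences $I_0[n_0],\dots,I_k[n_0]$ in Theorem 4.2 have the same content. Thus neither $\mathcal L_k$ nor its superclass $\mathcal L_*$ belongs to $[\mathbf{InfG}_k\mathbf{ConsWMon}^d\mathbf{Bc}]$. Theorem 4.4 supplies the required learners. The inclusion in the last statement follows from Theorem 3.2. ∎

**Theorem 5.2.** For any non-decreasing $f\ge1$, computable or not, the following are equivalent.

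1. $\mathcal O_f=[\mathbf{InfGWMon}^d\mathbf{Bc}]$.
2. $[\mathbf{InfG}_f\mathbf{ConsWMon}^d\mathbf{Bc}]=[\mathbf{InfGWMon}^d\mathbf{Bc}]$.
3. $\mathcal L_*\in[\mathbf{InfG}_f\mathbf{ConsWMon}^d\mathbf{Bc}]$.
4. There is a growth function $f'\le f$.

*Proof.* Statement 1 implies 2 by definition, and 2 implies 3 by Theorem 4.4. Statement 4 implies 1 by Theorem 3.2.

Let $g$ witness statement 3. By Theorem 4.2, for every $k\ge1$ there are $k+1$ sequences with the same content on which $g$ outputs different labels. We can find them by dovetailing. Since $f$ is non-decreasing, this gives a computable, strictly increasing sequence $(n_k)_{k\ge1}$ with $f(n_k)\ge k+1$. Then
$$f'(n)=1+|\{k\ge1\mid n_k\le n\}|$$
is a growth function with $f'\le f$. ∎

**Theorem 5.3.** We have $\mathcal L_k\in[\mathbf{InfGEx}]$ if and only if $k=1$. Consequently, the least $k$ with $[\mathbf{InfGEx}]\subseteq\mathcal O_k$ is two.

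*Proof.* For $k\ge2$, we have $\mathcal L_k\notin\mathcal O_2$, so $\mathcal L_k\notin[\mathbf{InfGEx}]$ by Theorem 3.3.

To learn $\mathcal L_1$, output a fixed label for $\emptyset$ until a positive datum reveals $e$. Afterwards, on input $\sigma$, put $s=|\sigma|$. Let $w=\operatorname{gap}(u_0^s)$ if this word is a prefix of $c(\sigma)$, and let $w=\varepsilon$ otherwise. Output a label for $V(w)$ that depends only on $e$ and $w$.

**Case 1: $r=1$.** The word $w$ converges to $\operatorname{gap}(v_0)$, and $V(w)=\operatorname{pos}(v_1)=L$.

**Case 2: $r=0$.** Level $0$ acts infinitely often and can only jump. Each word $\operatorname{gap}(u_0^s)$ therefore ceases to be current at some stage. By Lemma 4.3, it is not a prefix of $\hat I_L$. Hence $w=\varepsilon$ throughout, and $V(\varepsilon)=\operatorname{pos}(v_0)=L$.

The last claim follows from $\mathcal L_1\notin\mathcal O_1$ and Theorem 3.3. ∎

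Since the distinction in Theorem 4.2 persists forever, it also excludes learners that remember a long stretch of recent data.

**Corollary 5.4.** Let $m\colon\mathbb N\to\mathbb N$ satisfy $m(n)\le n$, with $n-m(n)$ unbounded. No $\mathbf{InfGConsWMon}^d\mathbf{Bc}$-learner for $\mathcal L_1$ has outputs that depend only on the content of the input, its length $n$ and its last $m(n)$ entries.

*Proof.* Take $I_0$, $I_1$ and $n_0$ from Theorem 4.2, and choose $n$ with $n-m(n)\ge n_0$. Then $I_0[n]$ and $I_1[n]$ agree in all three respects, but receive different labels. ∎

The case $m=0$ covers the partially set-driven learners.

**Corollary 5.5.** Let $\delta$ be one of the nine monotonicity restrictions. We have
$$[\tau(\mathbf{Cons})\mathbf{InfSd}\delta\mathbf{Bc}]=[\mathbf{InfG}\delta\mathbf{Bc}]$$
if and only if $\delta\notin\{\mathbf{WMon}^d,\mathbf{WMon}^{\&}\}$.

*Proof.* The seven equalities follow from Theorems 2.3 and 3.5. The two failures follow from Theorem 5.1 with $k=1$. ∎

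# 6 Further research

For combined weak monotonicity, we proved the hierarchy and showed that every growth function suffices for $\mathcal L_*$. We did not prove a counterpart of Theorem 3.2 for all classes learnable under this restriction.

The poisoning in Lemma 3.1 may discard correct elements and add wrong ones. It therefore gives no bound for learners that must also be monotone or dual monotone. It would be interesting to know whether such conjunctions can force a width that is linear, or even exponential, in the sample size.

Finally, a jump in our construction produces only one misclassified number. We do not know whether the hierarchy persists when the final hypotheses may have a bounded number of anomalies.
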